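# Sharp Rates for Parameter Shuffling in Semi-Discrete Optimal Transport with Storage Fees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parameter shuffling adjusts one price at a time until every Laguerre cell is large enough. Bansil introduced it to support a Newton method for transport with storage fees. We ask how many steps it really takes, and whether such adjustments can solve the problem without Newton steps. For $N$ evenly spread warehouses in $\mathbb R^n$, we show that the routine takes $\Theta(N^{1+2/n})$ steps from a cold start, in whatever order the cells are treated. The earlier bound was of order $N^{2+1/n}$. We then show that a simultaneous form of the routine converges linearly from every initial guess, for every convex storage fee. Each round removes a fraction of order $h^2$ of the error, where $h$ measures the separation of the warehouses. This rate is sharp, and it does not depend on the fee or on the sizes of the cells. The same estimates give an explicit global linear rate for the Oliker–Prussner algorithm.

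## 1. Introduction

### 1.1. Semi-discrete optimal transport with storage fees

Let $\mu$ be an absolutely continuous probability measure on a compact set $X\subset\mathbb R^n$, $n\ge2$. Let $Y=\{y_1,\dots,y_N\}$ be a set of $N\ge 2$ warehouses. Given a cost $c$ and a convex storage fee $F$, one seeks a map $T:X\to Y$ minimizing
$$\int_X c(x,T(x))\,d\mu+F(\lambda),\qquad \lambda^i=\mu(T^{-1}(y_i)).\tag{1.1}$$
The classical problem, with prescribed masses $\nu$, is the case where $F$ is the convex indicator $\delta_{\{\nu\}}$. The dual problem [BK1] is to maximize
$$\Phi(\psi)=\int_X\min_i\big(c(x,y_i)+\psi^i\big)\,d\mu-F^*(\psi)$$
over prices $\psi\in\mathbb R^N$. The set where the index $i$ attains the minimum is the $i$th Laguerre cell.

Bansil [Ba] maximizes $\Phi$ by alternating Newton steps with *parameter shuffling*. This routine repeatedly takes a cell of mass at most $\epsilon$ and lowers its price until the mass lies in $[2\epsilon,3\epsilon]$. He shows that it stops within $(N-1)(4L\|c\|_\infty/\epsilon+1)$ steps, where $L$ is the Lipschitz constant of the cell masses. In his analysis the routine only has to avoid increasing the error, and all progress is credited to the Newton steps. We ask what shuffling really costs, and how much progress it can make by itself.

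### 1.2. Informal Overview of Results

Both answers are governed by the separation $h$ of the warehouses.

First, the routine stops within $O(\epsilon^{-1}h^{-2})$ steps, with no factor of $N$. Consider the quadratic cost, evenly spread warehouses in a bounded region, and $\epsilon\asymp1/N$. Then $h\asymp N^{-1/n}$, and our bound is $O(N^{1+2/n})$. The bound of [Ba] is at least of order $N^{2+1/n}$ here, because $L\gtrsim1/h$, as one sees by letting two neighboring warehouses share all of $X$. We also prove a matching lower bound, valid for every order of the steps.

Second, we let each warehouse compute its adjustment with the other prices frozen, and then move all prices halfway. Every such round removes a fraction of order $h^2$ of the dual error. The convergence theorem of [Ba] needs Loeper's condition on the cost. It also needs a fee that splits as $\sum_i f_i(\lambda^i)$, is smooth and strongly convex, and keeps every load away from zero. We need none of these. We do assume that the density of $\mu$ is bounded below, which [Ba] does not, and our convergence is not superlinear.

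The rate $h^2$ is that of Jacobi's method for the Laplace equation on a grid. The difficulty is that the present problem has no uniform ellipticity. Cells can be long, thin or empty, and the Hessian at the current prices says little about a finite step. We therefore compare the transport term of $\Phi$ directly with the sum of its one-variable restrictions, for steps of every size (Theorem 5.3).

### 1.3. Literature Review

Storage fees were introduced in [CJP], and their duality theory is in [BK1]. Newton methods are analyzed in [KMT] for the classical problem, and in [BK2, Ba] for certain splitting fees. Other recent approaches include stochastic gradients for the classical problem [GGVW] and continuation in a regularization parameter [CNOP].

Adjusting one price at a time goes back to Oliker and Prussner [OP]. Step counts for such methods appear in [CKO, Ki, AG] and [MT, Section 4.2]. Like the count in [Ba], they rest on a Lipschitz bound for the cell masses and grow like the reciprocal of the tolerance. Near a nondegenerate solution, linear convergence of coordinate methods follows from general theory such as [Ne]. We know of no earlier matching lower bound for these transport algorithms, and of no global linear rate for them that is uniform in the masses. The closest analogue is the analysis of Sinkhorn's algorithm in [CDV], whose rates degenerate as the entropic regularization vanishes.

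Several ideas in the proofs have earlier sources.

- Proposition 3.1 adapts the classical energy inequality for ordered superharmonic functions.
- Our lower bound is a Monge–Ampère counterpart of the bounds for spreading mass by local moves in [PPTWZ, FPR].
- Lemma 4.1 is a quantitative form of the injectivity of displacement interpolation [Mc]. The nearly singular set of a convex function is also estimated in [CDM].
- Lemma 5.2 is related to the strong concavity estimates of [DM] and the Fenchel–Young remainder of [Ca].
- Deriving a linear rate from a two-sided comparison with a model function is standard; see [LFN].

## 2. Setup

### 2.1. Notations and Conventions

Components of vectors in $\mathbb R^N$ carry superscripts, $e_i$ is the $i$th basis vector, and $\mathbf 1=\sum_ie_i$. We write $|A|$ for Lebesgue measure, and integrals with no indicated measure are Lebesgue integrals. Unless stated otherwise, $C$ denotes a constant depending only on $X$. We fix the cutoff $\chi=(1-\operatorname{dist}(\cdot,X))_+$.

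Throughout, $\mu=\rho\,dx$ with $\rho\le\rho_+$. The functions $c_i=c(\cdot,y_i)$ are assumed to extend to $\mathbb R^n$ so that
$$c_i\in C^2(\mathbb R^n),\qquad |\nabla c_i|\le M,\qquad \|D^2c_i\|\le M,\tag{Reg}$$
$$|\nabla c_i-\nabla c_j|\ge h>0\ \text{ on } X\quad\text{for } i\neq j.\tag{Twist}$$
These are quantitative forms of the usual hypotheses. Subtracting one function from all the $c_i$ changes no cell and shifts $\Phi$ by a constant. So for the quadratic cost $|x-y|^2/2$ we can subtract $c_1$ and take $M=\operatorname{diam}Y$ and $h=\min_{i\ne j}|y_i-y_j|$.

Some results also use the following condition.

**(Pos)** $X$ is the closure of a bounded connected open set with Lipschitz boundary, and $\rho\ge\rho_->0$ on $X$.

For $x\in\mathbb R^n$ let $u_\psi(x)=\min_i(c_i(x)+\psi^i)$, and let $T_\psi(x)$ be the least minimizing index. Set
$$\operatorname{Lag}_i(\psi)=\{x\in X: c_i(x)+\psi^i=u_\psi(x)\},\qquad G^i(\psi)=\mu(\operatorname{Lag}_i(\psi)),\qquad K(\psi)=\int u_\psi\,d\mu.$$
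By (Twist), distinct cells meet in null sets. Hence $G$ is continuous, and the concave function $K$ has gradient $G$. By (Reg), $u_\psi$ is $M$-Lipschitz and $M|x|^2/2-u_\psi$ is convex. Almost everywhere, $\nabla u_\psi(x)=\nabla c_{T_\psi(x)}(x)$.

A *storage fee* is any proper closed convex function $F$ whose domain lies in the probability simplex. Its conjugate $F^*$ is finite and satisfies $F^*(\psi+m\mathbf 1)=F^*(\psi)+m$. The slopes of $F^*$ in each coordinate lie in $[0,1]$.

The function $\Phi=K-F^*$ attains its maximum. Indeed, it is invariant under adding constants, and capping all prices at $\min_j\psi^j+2\|c\|_{L^\infty(X\times Y)}$ preserves $K$ without increasing $F^*$. At a maximizer $\psi_*$ we have $\lambda_*:=G(\psi_*)\in\partial F^*(\psi_*)$. By weak duality, $T_*:=T_{\psi_*}$ then solves (1.1), where we identify $y_i$ with $i$. We write
$$\operatorname{gap}(\psi)=\max\Phi-\Phi(\psi).$$

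### 2.2. Statement of Main Results

We first recall the routine of [Ba]. There the indices are visited cyclically; we allow any order.

> **Algorithm 1: Parameter Shuffling.**
> *Input:* $\epsilon\in(0,\frac1{3N})$ and $\psi\in\mathbb R^N$.
>
> While some index has $G^i(\psi)\le\epsilon$, choose one such $i$. Replace $\psi$ by $\psi-re_i$, where $r>0$ satisfies $G^i(\psi-re_i)\in[2\epsilon,3\epsilon]$.

**Theorem 2.1.**

(a) *Every run of Algorithm 1 ends after at most $C\rho_+M^2/(\epsilon h^2)$ steps.*

(b) *Suppose that the cost is quadratic, $X$ is convex, (Pos) holds, and $\operatorname{diam}Y\le\Gamma N^{1/n}h$. Let $\epsilon=1/(4N)$, and start from prices for which one cell is all of $X$. Then every run takes between $C_1^{-1}N^{1+2/n}$ and $C_1N^{1+2/n}$ steps, where $C_1$ depends only on $X$, $\rho_\pm$ and $\Gamma$.*

Our second algorithm also sees the transport problem only through the one-variable functions $t\mapsto G^i(\psi+te_i)$.

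> **Algorithm 2: Simultaneous Shuffling.**
> *Input:* $\psi_0\in\mathbb R^N$. For $k=0,1,2,\dots$:
>
> **Step 1.** Find $r\in\mathbb R^N$ with $\big(G^i(\psi_k+r^ie_i)\big)_{i=1}^N\in\partial F^*(\psi_k+r)$.
>
> **Step 2.** Set $\psi_{k+1}=\psi_k+r/2$.

For $F=\delta_{\{\nu\}}$, Step 1 consists of the $N$ independent scalar equations $G^i(\psi_k+r^ie_i)=\nu^i$. If $F$ splits, it suffices to solve
$$\psi_k^i+r^i-m\in\partial f_i\big(G^i(\psi_k+r^ie_i)\big),$$
with one scalar $m$ chosen so that the masses add up to one. In general, Step 1 is dual to minimizing $F$ plus a separable convex function. Thus we split the transport cost, and the fee may be arbitrary. We count rounds, and not the arithmetic inside Step 1.

**Theorem 2.2.** *Assume (Pos). There is $\theta>0$, depending only on $X$, such that the following holds with*
$$\eta=\theta\,\frac{\rho_-}{\rho_+}\,\frac{h^2}{M^2}.$$
*For every storage fee and every $\psi_0$, Step 1 is always solvable, and for any choice of solutions*
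$$\operatorname{gap}(\psi_{k+1})\le(1-\eta/2)\operatorname{gap}(\psi_k).$$
*Moreover,*
$$\tfrac12\|G(\psi_k)-\lambda_*\|_1\le\mu(T_{\psi_k}\ne T_*)\le \frac Ch\sqrt{\rho_+M\operatorname{gap}(\psi_k)}.$$

The order $h^2$ cannot be improved (Proposition 7.1).

**Remark 2.3.** For general fees the prices have to move together. Let $N=4$, and let $F$ be the indicator of the constraint $\lambda^1+\lambda^2=\frac12$ in the simplex. Then $F^*(\psi)=\frac12\max(\psi^1,\psi^2)+\frac12\max(\psi^3,\psi^4)$. If $\psi^1=\psi^2$, $\psi^3=\psi^4$ and all $G^i(\psi)\le\frac12$, no change of a single price increases $\Phi$, even when $G^1+G^2\neq\frac12$.

For the classical problem they can move one at a time. Suppose that all $\nu^i>0$. Let $P^i(\psi)$ be the price that gives cell $i$ the mass $\nu^i$ when the other prices are frozen (see Lemma 6.1). To *update* $i$ means to replace $\psi^i$ by $P^i(\psi)$.

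**Theorem 2.4.** *Assume (Pos), and let $F=\delta_{\{\nu\}}$ with all $\nu^i>0$.*

(a) *From any $\psi$, updating a uniformly random index multiplies the gap by at most $1-\eta/N$ in expectation.*

(b) *(Oliker–Prussner algorithm.) Start with $G^i(\psi)\le\nu^i$ for all $i\ge2$, and update $i=2,\dots,N$ cyclically. Then every sweep multiplies the gap by at most $1-\eta'/2$, where $\eta'=C^{-1}\eta\,(\nu^1/\rho_+)^{1-1/n}$.*

We do not claim that the power of $\nu^1$ in (b) is sharp.

### 2.3. Outline of Paper

Section 3 proves Theorem 2.1. Section 4 estimates the set where two warehouses are nearly tied. Section 5 uses that estimate to compare $K$ with its one-variable restrictions. Section 6 deduces Theorems 2.2 and 2.4, and Section 7 shows that the rate in Theorem 2.2 is sharp. An extension lemma is proved in the appendix.

Dividing $c$, $F$ and $\psi$ by $M$ replaces $h$ by $h/M$. In Proposition 3.1 and Sections 4–6 we therefore take $M=1$, so that $h\le2$.

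## 3. Parameter Shuffling Analysis

The upper bound comes from controlling how often a typical point changes warehouse.

**Proposition 3.1.** *Let $\psi_0\ge\psi_1\ge\dots\ge\psi_S$ coordinatewise, and put $u_k=u_{\psi_k}$. Suppose that some index $j$ has $\psi_S^j=\psi_0^j$ and $\operatorname{Lag}_j(\psi_S)\neq\emptyset$. Then*
$$\sum_{k=1}^S\int_X|\nabla u_k-\nabla u_{k-1}|^2\le C.$$

*Proof.* Let $\phi_k=u_{k-1}-u_k\ge0$. Then
$$|\nabla\phi_k|^2=|\nabla u_{k-1}|^2-|\nabla u_k|^2-2\langle\nabla u_k,\nabla\phi_k\rangle.$$
Testing the distributional inequality $\Delta u_k\le n$ against $\chi\phi_k$ gives
$$-\int\chi\langle\nabla u_k,\nabla\phi_k\rangle\le\int(n\chi+|\nabla\chi|)\phi_k.$$
Summing over $k$, we obtain
$$\sum_k\int\chi|\nabla\phi_k|^2\le\int\chi+2\int(n\chi+|\nabla\chi|)(u_0-u_S).$$
On $\operatorname{Lag}_j(\psi_S)$ we have $u_S=c_j+\psi_0^j\ge u_0$, so $u_0-u_S$ vanishes there. This function is $2$-Lipschitz, so it is at most $C$ on the support of $\chi$. ∎

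*Proof of Theorem 2.1(a).* Consider the first $S$ steps. As observed in [Ba], a cell whose price has been lowered has mass at most $3\epsilon$ from then on. Since $3N\epsilon<1$, some cell has mass above $3\epsilon$ at time $S$, and its price has never changed. So Proposition 3.1 applies.

Each step reassigns a set of Lebesgue measure at least $\epsilon/\rho_+$. On this set $|\nabla u_k-\nabla u_{k-1}|\ge h$ almost everywhere. Hence $S\epsilon h^2/\rho_+\le C$ when $M=1$, and the general case follows by scaling. ∎

For the lower bound, we show that a step which changes the potential substantially must change its Legendre transform on a large set.

*Proof of Theorem 2.1(b).* The upper bound follows from (a). In the rest of this proof, constants may depend on $X$, $\rho_\pm$ and $\Gamma$. At least one step is needed, so we may assume $N\ge4^n$.

Let the run be $\psi_0,\dots,\psi_S$, with $\operatorname{Lag}_1(\psi_0)=X$. Every other cell always has mass at most $3\epsilon$, so the first price never changes. With $D=\operatorname{diam}Y$, set
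$$p_k=(c_1+\psi_0^1-u_{\psi_k})/D.$$
This is a maximum of affine functions with slopes $(y_i-y_1)/D$, and it vanishes on the first cell. On $X$ we therefore have $0=p_0\le p_1\le\dots\le p_S\le\operatorname{diam}X$.

We first bound the total increase from below. By comparing volumes of disjoint balls, the number of warehouses within distance $D/(8\Gamma)$ of $y_1$ is at most $(1+N^{1/n}/4)^n\le N/2$. Every final cell has mass above $\epsilon$. Hence $|\nabla p_S|\ge1/(8\Gamma)$ on a set of mass at least $1/8$. This set contains a point $\bar x$ at distance at least $C^{-1}$ from $\partial X$. Since $p_S(x)\ge\langle\nabla p_S(\bar x),x-\bar x\rangle_+$, we get
$$\int p_S\,d\mu\ge C^{-1}.\tag{3.1}$$

Now consider step $k$. We have $p_k=\max(p_{k-1},l)$ for an affine function $l(x)=\langle y,x\rangle+b$ with $|y|\le1$. The function $\gamma=l-p_{k-1}$ is concave and $1$-Lipschitz. The enlarged cell is the convex set $A=\{x\in X:\gamma\ge0\}$, so $|A|\le3\epsilon/\rho_-$. Let
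$$t=t_k=\max_X\gamma=\gamma(x_0)\in(0,\operatorname{diam}X].$$
Then
$$\int(p_k-p_{k-1})\,d\mu\le3\epsilon t_k.\tag{3.2}$$

Define $p_k^*(q)=\max_{x\in X}(\langle q,x\rangle-p_k(x))$, which is nonincreasing in $k$, and let
$$Z=\{z\in\mathbb R^n:\langle z,x-x'\rangle\le t/2\text{ for all }x,x'\in A\}.$$
We claim that $p_{k-1}^*-p_k^*\ge t/2$ on $y+Z$. For $z\in Z$,
$$p_{k-1}^*(y+z)\ge\langle z,x_0\rangle+t-b,\qquad p_k^*(y+z)=\max_{x\in X}\big[\langle z,x\rangle+\min(\gamma(x),0)\big]-b.$$
If $x\in A$, the bracket is at most $\langle z,x_0\rangle+t/2$. Otherwise write $x=x_0+a(x_1-x_0)$ with $a>1$, $x_1\in A$ and $\gamma(x_1)=0$. Concavity gives $\gamma(x)\le(1-a)t$. So the bracket is at most $\langle z,x_0\rangle+at/2+(1-a)t\le\langle z,x_0\rangle+t/2$. This proves the claim.

By John's theorem, $A$ lies in a translate of a centered ellipsoid $\mathcal E$ with $|\mathcal E|\le n^n|A|$. Then $Z$ contains $t/4$ times the polar of $\mathcal E$, so $|Z|\ge t^n/(C\epsilon)$. On the other hand, $A$ contains $x_0+\frac{t}{\operatorname{diam}X}(X-x_0)$, because $\gamma$ is $1$-Lipschitz. So $y+Z$ lies in a ball $\mathcal B$ depending only on $X$. Summing the claim over $k$ gives
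$$\sum_k t_k^{n+1}\le C\epsilon\int_{\mathcal B}(p_0^*-p_S^*)\le C\epsilon.$$
By (3.1), (3.2) and Hölder's inequality,
$$C^{-1}\le3\epsilon\sum_kt_k\le3\epsilon\,S^{n/(n+1)}(C\epsilon)^{1/(n+1)}.$$
Therefore $S\ge C^{-1}\epsilon^{-1-2/n}$. ∎

## 4. Near Ties

Fix $\psi$ and write $T=T_\psi$. Define the slacks
$$s_j=c_j+\psi^j-u_\psi\ge0,\qquad \sigma(x)=\min_{j\ne T(x)}s_j(x).$$
For a compactly supported Lipschitz function $\tau\ge0$ on $\mathbb R^n$, put
$$\|\tau\|_*=\|\tau\|_\infty+\operatorname{Lip}\tau,\qquad E(\tau)=\int_{\mathbb R^n}\tau\,(\tau+|\nabla\tau|).$$
For $x\in X$, count the warehouses that are nearly tied with the best one:
$$k_\tau(x)=\#\{j\ne T(x): s_j(x)<h^2\tau(x)/8\}.$$

**Lemma 4.1.** *If $\|\tau\|_*\le\frac1{8n}$, then $\displaystyle\int_X\tau k_\tau\le8nE(\tau)$.*

*Proof.* We enlarge every cell by its near ties, and then push the enlarged cells apart until they are disjoint. Let
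$$W_j=\{x\in\mathbb R^n:T(x)=j\},\qquad A_j=\{x\in X\setminus W_j: s_j(x)<h^2\tau(x)/8\}.$$
The field $V_j=\tau\nabla c_j$ is $\frac1{8n}$-Lipschitz, so $\Theta_j=\mathrm{id}-V_j$ is bi-Lipschitz. We claim that the sets $\Theta_j(W_j\cup A_j)$ are pairwise disjoint.

Suppose that $\Theta_i(x)=\Theta_j(x')$ with $i\neq j$, $x\in W_i\cup A_i$ and $x'\in W_j\cup A_j$. Put
$$t=\tau(x),\qquad q=\nabla c_j(x)-\nabla c_i(x),\qquad z=x'-x.$$
Then $z-tq=V_j(x')-V_j(x)$ has length at most $|z|/8$. Hence $|z|\le\frac87t|q|$ and $\langle q,z\rangle\ge\frac67t|q|^2$. Since $t\le\frac18$, Taylor's formula gives
$$s_i(x)+s_j(x')\ge(c_j-c_i)(x')-(c_j-c_i)(x)\ge\langle q,z\rangle-|z|^2\ge\tfrac12t|q|^2.\tag{4.1}$$

If $x\in W_i$ and $x'\in W_j$, the left side of (4.1) is zero. Then $t|q|=0$ and $x=x'$, which is impossible. Otherwise we may assume by symmetry that $x\in A_i$. Then $t>0$, $h\le|q|\le2$ and $\tau(x')\le t+|z|/8\le2t$. So the left side is at most $\frac38th^2$, contradicting (4.1). The claim follows.

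Let $J_j=|\det D\Theta_j|$. Almost everywhere,
$$J_j\ge1-n(\tau+|\nabla\tau|)\ge\tfrac78,\qquad \tfrac78\tau\le\tau\circ\Theta_j\le\tfrac98\tau.$$
In particular $(\tau\circ\Theta_j)J_j\ge\tau/2$. By the claim and a change of variables,
$$\sum_j\int_{W_j\cup A_j}(\tau\circ\Theta_j)J_j\le\int_{\mathbb R^n}\tau=\sum_j\int_{W_j}\tau.$$
Therefore
$$\frac12\int_X\tau k_\tau\le\sum_j\int_{W_j}\big(\tau-(\tau\circ\Theta_j)J_j\big)\le\sum_j\int_{W_j}(\tau-\tau\circ\Theta_j)+2nE(\tau).$$

To bound the last sum, let $\Theta_j^a=\mathrm{id}-aV_j$ for $0\le a\le1$, with Jacobian $J_j^a$. As above, $\tau\le2(\tau\circ\Theta_j^a)J_j^a$. The claim applied to $a\tau$ shows that the sets $\Theta_j^a(W_j)$ are disjoint. Thus
$$\sum_j\int_{W_j}(\tau-\tau\circ\Theta_j)\le\int_0^1\sum_j\int_{W_j}\tau\,\big(|\nabla\tau|\circ\Theta_j^a\big)\,dx\,da\le2\int_{\mathbb R^n}\tau|\nabla\tau|.$$
The chain rule used here holds for almost every $(x,a)$, because each $\Theta_j^a$ is bi-Lipschitz. Altogether, $\int_X\tau k_\tau\le(4n+4)E(\tau)$. ∎

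**Corollary 4.2.** *For every $t>0$, $\ \mu(\sigma<t)\le C\rho_+t/h^2$.*

*Proof.* Let $a=8t/h^2$. If $a\le1/(16n)$, Lemma 4.1 with $\tau=a\chi$ gives $|X\cap\{\sigma<t\}|\le8naE(\chi)$. Otherwise use $|X|\le16na|X|$. ∎

## 5. Relationship between $K$ and its One-Variable Restrictions

Keep $\psi$ fixed. For $v\in\mathbb R^N$ define
$$B(v)=K(\psi)+\langle G(\psi),v\rangle-K(\psi+v),\qquad B^\Delta(v)=\sum_iB(v^ie_i).$$
We also associate to $v$ the functions
$$w=u_{\psi+v}-u_\psi=\min_j(s_j+v^j),\qquad d=v^{T}-w=\max_j(v^T-v^j-s_j)\ge0.$$
Adding a constant to $v$ adds it to $w$, and changes neither $d$ nor $B(v)$. From the definitions,
$$B(v)=\int d(x)\,d\mu(x),\qquad B^\Delta(v)=\int\Big[(v^T-\sigma)_++\sum_{j\ne T}(-v^j-s_j)_+\Big]d\mu.\tag{5.1}$$
The second formula follows by applying the first to each $v^ie_i$.

One direction of the comparison is pointwise.

**Lemma 5.1.** *For every $v$, $\ B(v/2)\le\frac12B^\Delta(v)$.*

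*Proof.* For $j\ne T$ we have $\frac12(v^T-v^j)-s_j\le\frac12(v^T-\sigma)_++\frac12(-v^j-s_j)_+$. For $j=T$ the left side is zero. Maximize over $j$ and integrate. ∎

For the other direction assume (Pos). The function $w$ is $2$-Lipschitz. Suppose that $0$ is a median of $w$ for Lebesgue measure on $X$. Lemma A.1 then gives a compactly supported Lipschitz function $\omega\ge0$ with
$$\omega=|w|\text{ on }X,\qquad\|\omega\|_*\le C_0,\qquad E(\omega)\le C_0\int_X|w||\nabla w|,\tag{5.2}$$
where $C_0\ge1$ depends only on $X$.

**Lemma 5.2.** *In this situation, $\displaystyle E(\omega)\le16n^2C_0^2\int_X\min(d,|w|)$.*

*Proof.* Write $\tilde u=u_{\psi+v}$, and let $U=|x|^2/2-\tilde u$, which is convex. Take a point $x$ where $u_\psi$ and $\tilde u$ are differentiable, and let $i=T(x)$ and $j=T_{\psi+v}(x)$. Since $c_i(x)+\psi^i+v^i=\tilde u(x)+d(x)$, every $z\in\mathbb R^n$ satisfies
$$\tilde u(x+z)\le\tilde u(x)+d(x)+\langle\nabla c_i(x),z\rangle+|z|^2/2,$$
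$$\tilde u(x-z)\le\tilde u(x)-\langle\nabla c_j(x),z\rangle+|z|^2/2.$$
Adding these and using $\nabla w(x)=\nabla c_j(x)-\nabla c_i(x)$, we obtain
$$\langle\nabla w(x),z\rangle\le d(x)+U(x+z)+U(x-z)-2U(x).\tag{5.3}$$

Let $a=1/(8nC_0)$ and $\tau=a\omega$. For a coordinate unit vector $b$ of $\mathbb R^n$, set
$$\beta_b(x)=U(x+\tau(x)b)+U(x-\tau(x)b)-2U(x)\ge0.$$
Taking $z=\pm\tau(x)b$ in (5.3) gives $\tau|\partial_bw|\le d+\beta_b$. On $X$ we also have $\tau|\partial_bw|\le2a|w|\le|w|$. Hence
$$a|w||\partial_bw|\le\min(d,|w|)+\beta_b\quad\text{a.e. on }X.\tag{5.4}$$

Next restrict to a line parallel to $b$, identified with $\mathbb R$. There $U''$ is a nonnegative measure. Since $\operatorname{Lip}\tau\le\frac12$,
$$\beta_b(x)=\int\big(\tau(x)-|x-t|\big)_+U''(dt)\le\int\big(\tau(t)-\tfrac12|x-t|\big)_+U''(dt).$$
Integrate in $x$, and then by parts, using $U''=1-\tilde u''$ and $|\tilde u'|\le1$:
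$$\int_{\mathbb R}\beta_b\le2\int\tau(t)^2\,U''(dt)\le2\int_{\mathbb R}\tau^2+4\int_{\mathbb R}\tau|\tau'|.$$
By Fubini's theorem, $\int_{\mathbb R^n}\beta_b\le4a^2E(\omega)$.

Finally, integrate (5.4), sum over $b$ and use (5.2). This gives
$$\frac a{C_0}E(\omega)\le n\int_X\min(d,|w|)+4na^2E(\omega).$$
Since $4na^2=a/(2C_0)$, the last term can be absorbed on the left. ∎

We can now prove the main inequality. Its right side carries no additional constant, which is essential in Section 6.

**Theorem 5.3.** *Assume (Pos). Let $\theta=(6144\,n^3C_0^2)^{-1}$ and $\eta=\theta h^2\rho_-/\rho_+$. For all $\psi,v\in\mathbb R^N$ there is $m\in\mathbb R$, with $|m|\le\|v\|_\infty$, such that*
$$B^\Delta\big(\eta(v-m\mathbf 1)\big)\le\eta B(v).$$

*Proof.* Let $m$ be a median of $w$ on $X$. Then $|m|\le\|w\|_\infty\le\|v\|_\infty$. After subtracting it from $v$, we may assume $m=0$. Take $\omega$ as in (5.2), and let $\tau=16\eta h^{-2}\omega$. Our choice of $\theta$ gives $\eta\le\frac12$ and $\|\tau\|_*\le\frac1{8n}$. On $X$,
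$$k_\tau=\#\{j\ne T:s_j<2\eta|w|\}.$$
By (5.1), $\eta^{-1}B^\Delta(\eta v)$ is the $\mu$-integral of
$$(d+w-\sigma/\eta)_++\sum_{j\ne T}(-v^j-s_j/\eta)_+.$$

We start with the sum. Since $-v^j\le s_j+|w|$ and $1/\eta-1\ge1/(2\eta)$,
$$\sum_{j\ne T}(-v^j-s_j/\eta)_+\le\sum_{j\ne T}\Big(|w|-\frac{s_j}{2\eta}\Big)_+\le k_\tau|w|.\tag{5.5}$$
Now consider the first term. Where $k_\tau=0$ we have $\sigma\ge2\eta|w|$, so it is at most $(d-|w|)_+=d-\min(d,|w|)$. Where $k_\tau\ge1$, it is at most $d+|w|\le d-\min(d,|w|)+2k_\tau|w|$. Consequently
$$\eta^{-1}B^\Delta(\eta v)\le B(v)-\rho_-\int_X\min(d,|w|)+3\rho_+\int_Xk_\tau|w|.$$
By Lemmas 4.1 and 5.2,
$$3\rho_+\int_Xk_\tau|w|\le3\rho_+\cdot8n\cdot16\eta h^{-2}E(\omega)\le6144\,n^3C_0^2\,\theta\rho_-\int_X\min(d,|w|).$$
The coefficient of the last integral equals $\rho_-$, which proves the theorem. ∎

The Oliker–Prussner algorithm keeps one price fixed, so it needs a version without the constant $m$.

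**Proposition 5.4.** *Assume (Pos). Let $v\le0$, $v^1=0$ and $G^1(\psi+v)=\nu^1>0$. If $C$ is large enough, then $\eta'=C^{-1}\eta(\nu^1/\rho_+)^{1-1/n}$ satisfies $\eta'\le\frac12$ and $B^\Delta(\eta'v)\le\eta'B(v)$.*

*Proof.* As in Proposition 3.1, $w$ vanishes on $\operatorname{Lag}_1(\psi+v)$. This set has volume at least $\alpha:=\nu^1/\rho_+$, and $\alpha\le|X|$. Let $m$ be a median of $w$, so that $|m|\le2\operatorname{diam}X$. Take $\omega$ as in (5.2) for the function $w-m$. Lemma 5.2 gives $E(\omega)\le CB(v)/\rho_-$.

Since $\omega=|m|$ on $\operatorname{Lag}_1(\psi+v)$, the Sobolev inequality gives
$$m^2\alpha^{1-1/n}\le\|\omega^2\|_{L^{n/(n-1)}}\le CE(\omega).$$
Hence $\hat\omega=2\max(\omega,|m|\chi)$ satisfies
$$\hat\omega\ge|w|\text{ on }X,\qquad\|\hat\omega\|_*\le C,\qquad E(\hat\omega)\le C\alpha^{1/n-1}B(v)/\rho_-.$$

Put $\tau=16\eta'h^{-2}\hat\omega$. If the constant in $\eta'$ is large, then $\eta'\le\frac12$ and $\|\tau\|_*\le\frac1{8n}$. Since $v\le0$, the first term in the formula (5.1) for $B^\Delta(\eta'v)$ vanishes. The estimate (5.5) holds with $\eta'$ and this $\tau$. So Lemma 4.1 gives
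$$\frac{B^\Delta(\eta'v)}{\eta'}\le\rho_+\int_Xk_\tau\hat\omega\le C\,\frac{\eta'}{h^2}\,\frac{\rho_+}{\rho_-}\,\alpha^{1/n-1}B(v).$$
Enlarging the constant in $\eta'$ makes the right side at most $B(v)$. ∎

The infinitesimal form of Theorem 5.3 is relevant to Newton methods. Modulo constants, the Hessian of $K$ preconditioned by its diagonal has condition number $O(h^{-2})$, however degenerate the cells are.

**Corollary 5.5.** *Assume (Pos). If $G$ is differentiable at $\psi$ and $H=-DG(\psi)$, then for every $v$,*
$$\eta\min_m\sum_iH_{ii}(v^i-m)^2\le\langle Hv,v\rangle\le2\min_m\sum_iH_{ii}(v^i-m)^2.$$

*Proof.* We have $B(v)=\frac12\langle Hv,v\rangle+o(|v|^2)$. Apply Theorem 5.3 to $tv$ and Lemma 5.1 to $t(v-m\mathbf 1)$. Then divide by $t^2$ and let $t\to0$. ∎

## 6. Convergence of Shuffling

For fixed $\psi$, define
$$\ell(v)=\langle G(\psi),v\rangle-F^*(\psi+v)+F^*(\psi).$$
This function is concave, vanishes at $0$, and is invariant under adding constants to $v$. It satisfies
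$$\Phi(\psi+v)-\Phi(\psi)=\ell(v)-B(v).$$
By concavity and Lemma 5.1, every $r\in\mathbb R^N$ obeys
$$\Phi(\psi+r/2)-\Phi(\psi)\ge\tfrac12(\ell-B^\Delta)(r).\tag{6.1}$$
Now take $v=\psi_*-\psi$, and let $m$ be given by Theorem 5.3. Then
$$\sup(\ell-B^\Delta)\ge(\ell-B^\Delta)\big(\eta(v-m\mathbf 1)\big)\ge\eta\big(\ell(v)-B(v)\big)=\eta\operatorname{gap}(\psi).\tag{6.2}$$

*Proof of Theorem 2.2.* Let $\psi=\psi_k$. Up to an additive constant,
$$(\ell-B^\Delta)(r)=\sum_iK(\psi+r^ie_i)-F^*(\psi+r).$$
This function is concave, and its maximizers are exactly the solutions of Step 1. For large $R$, the derivative $G^i(\psi+te_i)$ equals $1$ for $t\le-R$ and $0$ for $t\ge R$. The coordinate slopes of $F^*$ lie in $[0,1]$, so clipping each $r^i$ to $[-R,R]$ does not decrease the function. A maximizer therefore exists. The contraction of the gap now follows from (6.1) and (6.2).

For the last assertion, the inclusion $\lambda_*\in\partial F^*(\psi_*)$ gives
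$$\operatorname{gap}(\psi)\ge K(\psi_*)-K(\psi)+\langle\lambda_*,\psi-\psi_*\rangle=\int s_{T_*(x)}(x)\,d\mu\ge\int_{\{T\ne T_*\}}\sigma\,d\mu.$$
By Corollary 4.2, $\mu(T\ne T_*)\le C\rho_+t/h^2+\operatorname{gap}(\psi)/t$ for every $t>0$. Optimizing over $t$ and restoring $M$ gives the stated bound. The bound on the masses holds because $G(\psi)$ and $\lambda_*$ are the laws of $T$ and $T_*$. ∎

We turn to the classical problem, with all $\nu^i>0$.

**Lemma 6.1.** *Under (Pos), the price $P^i(\psi)$ exists and is unique. It is nondecreasing in $\psi$ and $1$-Lipschitz for $\|\cdot\|_\infty$.*

*Proof.* At price $t$, the cell is $X\cap\{g\ge t\}$, where $g=\min_{j\ne i}(c_j+\psi^j)-c_i$. Its mass decreases continuously from $1$ to $0$.

Suppose that the mass equals $\nu^i\in(0,1)$ at two prices $t<t'$. By connectedness, $\{t<g<t'\}$ is a nonempty relatively open subset of $X$. It then has positive mass, a contradiction.

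Thus $P^i(\psi)$ is a uniquely defined quantile of $g$. The remaining claims follow because $g$ is nondecreasing and $1$-Lipschitz in $\psi$. ∎

*Proof of Theorem 2.4.* Here $\ell(v)=\langle G(\psi)-\nu,v\rangle$ is linear, so
$$(\ell-B^\Delta)(r)=\sum_i\big[\Phi(\psi+r^ie_i)-\Phi(\psi)\big].$$
The $i$th term is maximized at $r^i=P^i(\psi)-\psi^i$. By (6.2), the gains of the $N$ possible updates add up to at least $\eta\operatorname{gap}(\psi)$. This proves (a).

For (b), an update at a point with $G^i\le\nu^i$ cannot raise the $i$th price, and so cannot enlarge another cell. Hence the inequalities $G^i\le\nu^i$, $i\ge2$, persist. The first cell stays nonempty, so all prices stay above $\psi^1-2\|c\|_{L^\infty(X\times Y)}$. The iterates therefore decrease to a limit $\psi_*$. By continuity $G(\psi_*)=\nu$, so $\psi_*$ maximizes $\Phi$.

Let one sweep take $\psi$ to $\psi_+$. Set $r^1=0$, and $r^i=P^i(\psi)-\psi^i\le0$ for $i\ge2$. Monotonicity of $P^i$ gives $\psi_+\le\psi+r\le\psi+r/2$, with equality in the first coordinate. By concavity,
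$$\Phi(\psi+r/2)\le\Phi(\psi_+)+\langle G(\psi_+)-\nu,\ \psi+r/2-\psi_+\rangle\le\Phi(\psi_+).$$
The vector $r$ maximizes $\ell-B^\Delta$ among vectors with first coordinate zero. Proposition 5.4 applies to $v=\psi_*-\psi$, and so
$$(\ell-B^\Delta)(r)\ge(\ell-B^\Delta)(\eta'v)\ge\eta'\operatorname{gap}(\psi).$$
Together with (6.1), this proves (b). ∎

## 7. Sharpness of the Rate

Let $\mu$ be Lebesgue measure on $X=[0,1]^n$, and let $c=|x-y|^2/2$. Suppose that $1/h$ is an even integer and $nh^2\le3/32$. Divide $X$ into $N=h^{-n}$ equal cubes, and let $Y$ be their centers. Give mass $\nu^i=\frac3{2N}$ to the centers with first coordinate below $\frac12$, and $\nu^i=\frac1{2N}$ to the others. Here $M\le\sqrt n$.

**Proposition 7.1.** *For $F=\delta_{\{\nu\}}$ and $\psi_0=0$, the iterates of Algorithm 2 satisfy*
$$\operatorname{gap}(\psi_k)\ge(1-512\,nh^2k)\operatorname{gap}(\psi_0).$$

*Proof.* The barycenters of $\mu$ and $\nu$ are $1/8$ apart, so Jensen's inequality gives $\max\Phi\ge1/128$. Also $\Phi(0)=nh^2/24$. Hence $\operatorname{gap}(0)\ge1/256$.

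On any cube, the cost to its own center or to an adjacent center is less than $2nh^2$. So, starting from $\psi=0$, raising one price by $2nh^2$ empties its cell. Lowering it by $2nh^2$ gives the cell at least two cubes. It follows that $\|\psi_1\|_\infty\le nh^2$.

By Lemma 6.1, the iteration map $\psi\mapsto\frac12(\psi+P(\psi))$ is nonexpansive for $\|\cdot\|_\infty$. Thus every increment has norm at most $nh^2$. Since $\Phi$ is $2$-Lipschitz in this norm, $\operatorname{gap}(\psi_k)\ge\operatorname{gap}(0)-2nh^2k$. ∎

## Appendix A. An Extension Lemma

**Lemma A.1.** *Let $X$ be as in (Pos), and let $w$ be a $2$-Lipschitz function with median $0$ on $X$. Then there is a compactly supported Lipschitz function $\omega\ge0$ satisfying (5.2), with $C_0$ depending only on $X$.*

*Proof.* By connectedness $w$ vanishes somewhere in $X$, so $|w|\le2\operatorname{diam}X$ on $X$. The function $w|w|$ also has median zero. The $L^1$ Poincaré inequality on $X$ therefore gives
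$$\int_Xw^2\le C\int_X|w||\nabla w|.\tag{A.1}$$

Cover $X$ by its interior and finitely many boundary charts, and call these open sets $O_l$. Reflection across the Lipschitz graphs gives Lipschitz maps $R_l:O_l\to X$ that equal the identity on $O_l\cap X$ and are bi-Lipschitz on $O_l\setminus X$. Choose $\chi_l\in C_c^\infty(O_l;[0,1])$ with $\max_l\chi_l=1$ on $X$. Set
$$\omega_l=\chi_l\,(|w|\circ R_l),\qquad\omega=\max_l\omega_l.$$
Then $\omega=|w|$ on $X$ and $\|\omega\|_*\le C$. At almost every point, $(\omega,\nabla\omega)=(\omega_l,\nabla\omega_l)$ for some $l$. Changing variables in each chart, we get
$$E(\omega)\le\sum_lE(\omega_l)\le C\int_X\big(w^2+|w||\nabla w|\big).$$
Now apply (A.1). ∎
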